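\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\E{\mathbf E}
\def\1{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}

\begin{document}

\noindent{\large\bf Exact Large Deviation Asymptotics of Goodness-of-fit Tests Based on the Puri--Rubin Characterization}

\bigskip

\begin{quote}\small
We consider the integral and Kolmogorov type tests of Nikitin and Volkova for the power function distribution. Their large deviations under the null hypothesis have been described on the logarithmic scale only. We find the asymptotics of the tail probabilities themselves, up to a factor $1+o(1)$, at every level and without non-degeneracy assumptions. For small levels the prefactors are calculated. This gives the exact asymptotics of $P$-values under close alternatives.
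\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations with a continuous d.f.\ $F$ on $(0,1)$. The hypothesis $H_0$ states that $F$ is a {\it power function distribution}, that is, $F(x)=x^\lambda$ with an unknown $\lambda>0$. Tests which are free of $\lambda$ can be derived from a theorem of Puri and Rubin \cite{PR}:

\emph{An absolutely continuous law on $(0,1)$ is a power function law if and only if, for independent $X$ and $Y$ with this law, $\min(X/Y,Y/X)$ is distributed as $X$.}

\smallskip
Nikitin and Volkova \cite{NV} compared the empirical d.f.\ $F_n(t)=n^{-1}\sum_i\1\{X_i<t\}$ with
$$H_n(t)=\binom n2^{-1}\sum_{i<j}\1\{\min(X_i/X_j,X_j/X_i)<t\}$$
by means of the statistics
$$I_n^{PR}=\int_0^1(H_n-F_n)\,dF_n,\qquad D_n^{PR}=\sup_{0\le t\le1}|H_n(t)-F_n(t)|.$$
Their two theorems, which rest on \cite{NP} and \cite{Nik10}, state that under $H_0$
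\begin{equation}\label{rough}
\P(I_n^{PR}>a)=e^{-nf(a)+o(n)},\qquad \P(D_n^{PR}>a)=e^{-nk(a)+o(n)},
\end{equation}
the second for small $a>0$. Here $f(a)\sim\frac{54}5a^2$ and $k(a)\sim2.84\,a^2$ as $a\to0$. This is enough for local Bahadur efficiency \cite{Bah}, which has remained the subject of later work on such tests, see \cite{Nik17}, \cite{CMO}, \cite{MMO}. But (\ref{rough}) determines a $P$-value only up to a factor $e^{o(n)}$.

In this paper we replace that factor by $1+o(1)$. For {\it every} $a$ in $(0,1/6)$ and in $(0,1)$ respectively, which are the whole ranges of positive levels, Theorems \ref{thI} and \ref{thD} give
$$\P(I_n^{PR}>a)\sim Cn^{\kappa-1/2}(\ln n)^me^{-nf(a)},\qquad \P(D_n^{PR}>a)\sim Cn^{\kappa}(\ln n)^me^{-nk(a)}.$$
The constant $C>0$, the rational $\kappa\ge0$ and the integer $m\ge0$ depend on the statistic and on $a$. For small $a$ we prove that $\kappa=m=0$ and find $C$.

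Results of this accuracy go back to Bahadur and Ranga Rao \cite{BR} for sums. For the ordinary Kolmogorov--Smirnov statistic see Siegmund \cite{Sieg}. For $U$-statistics there are logarithmic theorems \cite{NP}, \cite{ES} and theorems of Cram\'er type \cite{IL}, \cite{KRW}, \cite{BW}, whose relative error vanishes when the level tends to zero. Exponential moments of smooth functionals of sample means were evaluated by Bolthausen \cite{Bol}, by Ben Arous and Brunaud \cite{BB} and by Liang \cite{Liang}. The Fredholm determinant, and the idea of reducing a degenerate problem to a finite-dimensional integral, come from these papers. We know of no non-logarithmic result at a fixed level for a $U$-empirical Kolmogorov statistic.

Our proof fixes the numbers of observations in the cells of a fine partition. This makes the interaction between the observations weak, however high the level is. The supremum in $D_n^{PR}$ is removed by conditioning on the observation at which it is attained. By scale invariance its position becomes a parameter of the sampling law, on which the conditional rate depends analytically.

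\section{Extremal distributions and conditional large deviations}

Put $Y_i=-\ln X_i$. Under $H_0$ these variables have the law $P_\lambda$ with density $e_\lambda(y)=\lambda e^{-\lambda y}$, $y>0$. We write $\P_\lambda$ for the corresponding probability, $\P=\P_1$, and $\hat Q_n$ for the empirical measure of $Y_1,\dots,Y_n$. We need three symmetric kernels:
\begin{gather*}
h_0(x,y,z)=\tfrac16-\tfrac23\1\{|x-y|\le z\le x+y\},\\
h_\pm(x,y)=\pm\left(\1\{|x-y|\le1\}-\tfrac12\1\{x\le1\}-\tfrac12\1\{y\le1\}\right).
\end{gather*}
Let $h$ be one of them, $d$ its degree and $U_n$ the $U$-statistic with this kernel. For a law $Q$ on $(0,\infty)$ put
$$V(Q)=\int h\,dQ^d,\quad v_Q(x)=d\int h(x,\cdot)\,dQ^{d-1},\quad w_Q(x,y)=d(d-1)\int h(x,y,\cdot)\,dQ^{d-2}.$$
Then $V(P_\lambda)=0$ and $U_n=V(\hat Q_n)+O(1/n)$. For $h_0$ and $h_\pm$ respectively,
\begin{equation}\label{v}
\begin{aligned}
v_Q(z)&=\tfrac12-2Q^2\{|x-y|\le z\le x+y\},\\
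v_Q(z)&=\pm\left(2Q[z-1,z+1]-\1\{z\le1\}-Q(0,1]\right).
\end{aligned}
\end{equation}
If $Q_l\to Q$ weakly and $Q$ has a density, then the d.f.'s converge uniformly, so that $V(Q_l)\to V(Q)$ and $v_{Q_l}\to v_Q$ uniformly. For $h_\pm$ we have
$\pm V(Q)=Q^2\{|x-y|\le1\}-Q(0,1]=Q(1,\infty)-Q^2\{|x-y|>1\}$, and hence
\begin{equation}\label{tight}
|V(Q)|\le\min\{Q(1,\infty),\ \sup\nolimits_zQ[z-1,z+1]\}.
\end{equation}

Denoting by $K$ the Kullback--Leibler information, define
\begin{equation}\label{rates}
\begin{aligned}
f(a)&=\inf\{K(Q,P_\lambda):\ h=h_0,\ \lambda=1,\ V(Q)\ge a\},&&0<a<1/6,\\
k(a)&=\inf\{K(Q,P_\lambda):\ h=h_+\text{ or }h_-,\ \lambda>0,\ V(Q)\ge a\},&&0<a<1.
\end{aligned}
\end{equation}
Both values are finite. For $f$ take the equal mixture of the uniform laws on $[4^j,2\cdot4^j]$, $1\le j\le N$, with large $N$. For $k$ take the uniform law on $[1,2]$. We treat the two problems together, with $\lambda=1$ whenever $h=h_0$. The infimum is denoted by $K_a$, and a triple $(h,\lambda,Q)$ attaining it is called an {\it extremal}.

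\begin{lem}\label{extr}
The extremals form a non-empty compact set. Each of them satisfies $V(Q)=a$ and has the density
\begin{equation}\label{EL}
q=e_\lambda e^{\beta v_Q}\Big/\int e_\lambda e^{\beta v_Q},
\end{equation}
where $\beta>0$ depends continuously on the extremal.
\end{lem}

\begin{proof}
By (\ref{tight}) and the inequality $K(Q,P)\ge-Q(B)\ln P(B)-\ln2$, a bound on $K$ confines $\lambda$ to a compact subset of $(0,\infty)$. The level sets of $K(\cdot,P_1)$ are weakly compact, and $K$ is scale invariant. This gives the first assertion, and also $K_a>0$. If $V(Q)>a$, then a small admixture of $P_\lambda$ decreases $K$. So $V(Q)=a$.

We claim that $\operatorname{ess\,sup}v_Q>\int v_Q\,dQ=d\cdot a$, the supremum being taken with respect to Lebesgue measure. Otherwise $v_Q\le d\cdot a$ a.e., with equality $Q$-a.e. For $h_0$ this contradicts $v_Q(\infty)=\frac12>3a$. For $h_-$ it contradicts the fact that $v_Q<v_Q(\infty)$ holds $Q$-a.e.\ on $(1,\infty)$, a set of measure at least $a$.

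For $h_+$ we have $v_Q\le v_Q(1+)-1$ on $(0,1]$. Hence $Q(0,1]=0$, and $Q[z-1,z+1]=a$ on the support of $Q$. Let $y_0$ be the left end of the support, and let $y_1$ be the least point with $Q[y_0,y_1]=a$. Then $y_1\le y_0+1$ and $y_1$ lies in the support, so $Q(y_1,y_1+1]=0$. Move the mass $1-a$ lying beyond $y_1+1$ one unit to the left. This preserves $\int q\ln q$, does not decrease $V$, and decreases the mean. So it decreases $K$, which is impossible. The claim is proved.

Let $R_b$ have density proportional to $e_\lambda e^{bv_Q}$. By the claim, $\int v_Q\,dR_b$ is strictly increasing in $b$ and exceeds $d\cdot a$ for large $b$. No law $R$ can satisfy both $\int v_Q\,dR\ge d\cdot a$ and $K(R,P_\lambda)<K_a$. Indeed, a small admixture of $R_b$ would make both inequalities strict, and then $Q+\epsilon(R-Q)$ would improve on $Q$ for small $\epsilon$. In particular $\int v_Q\,dR_0<d\cdot a$, so the equation
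\begin{equation}\label{root}
\int v_Q\,dR_\beta=d\cdot a
\end{equation}
has a unique root $\beta$, which is positive. Now $K_a=K(Q,R_\beta)+K(R_\beta,P_\lambda)\ge K(Q,R_\beta)+K_a$, whence $Q=R_\beta$. The root of (\ref{root}) is continuous in $(\lambda,Q)$ by strict monotonicity.
\end{proof}

\textbf{Reduction to finitely many parameters.} Divide $(0,\infty)$ into intervals (cells) $\Delta_1,\dots,\Delta_M$, with $\Delta_M$ unbounded. Let $\hat p=(\hat Q_n(\Delta_j))_{j\le M}$. A probability vector $p$ is identified with its first $M-1$ coordinates. Put
$$\theta(p)=\max_j\sum p_{j_2}\cdots p_{j_d}\le1,$$
where the sum is over those $(j_2,\dots,j_d)$ for which $h$ is not constant on $\Delta_j\times\Delta_{j_2}\times\dots\times\Delta_{j_d}$.

Let $Q$ have a positive density, and let $p_j=Q(\Delta_j)$. In $L_2(Q)$ consider the projection $\Pi$, which subtracts from a function its mean over each cell, and the integral operator $\mathcal W$ with kernel $w_Q$. Put $\mathcal B=\Pi\mathcal W\Pi$ and $g=\Pi v_Q$. The kernel of $\mathcal W\Pi$ is bounded by $12$, and its modulus has integral at most $12\theta(p)$ in the second variable. Hence, if
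\begin{equation}\label{weak}
200|\beta|\sqrt{\theta(p)}<1,
\end{equation}
then both the norm of $\beta\mathcal W\Pi$ on bounded functions and the Hilbert--Schmidt norm of $\beta\mathcal B$ are less than $1/10$. In this case we put
\begin{equation}\label{det}
\sigma^2=\langle g,(1-\beta\mathcal B)^{-1}g\rangle,\qquad \mathcal D=\prod_r(1-\beta\gamma_r)e^{\beta\gamma_r},
\end{equation}
where $\gamma_r$ are the non-zero eigenvalues of $\mathcal B$. Thus $\mathcal D$ is a Carleman--Fredholm determinant. By (\ref{v}), on $(1,\infty)$ the function $v_Q$ is continuous and does not attain its limit at infinity. Therefore $g$ has a non-lattice distribution under $Q(\cdot\,|\Delta_M)$, and $\sigma^2>0$.

\begin{lem}\label{chart}
Let $Q^*,\lambda^*,\beta^*$ satisfy (\ref{EL}) and (\ref{weak}), and put $p^*_j=Q^*(\Delta_j)$, $a^*=V(Q^*)$. For $\omega=(p,\lambda,a)$ near $(p^*,\lambda^*,a^*)$ the equations
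\begin{equation}\label{cond}
V(Q)=a,\qquad q=p_j\,e_\lambda e^{\beta v_Q}\Big/\int_{\Delta_j}e_\lambda e^{\beta v_Q}\quad\text{on }\Delta_j,\ j\le M,
\end{equation}
have a unique solution $\beta(\omega),Q_\omega$ with $(\beta,\beta v_Q)$ uniformly close to $(\beta^*,\beta^*v_{Q^*})$. Its density $q_\omega$ is continuous in $\omega$ in the $L_1$ and uniform norms. The functions $\beta(\omega)$ and $\Phi(\omega)=K(Q_\omega,P_\lambda)$ are analytic, and $\Phi'_a=\beta$, $\Phi''_{aa}=\sigma^{-2}$.
\end{lem}

\begin{proof}
For a bounded function $u$ let $Q[u]$ have the density in (\ref{cond}) with $u$ in place of $\beta v_Q$. As an element of $L_1$ it is analytic in $(u,p,\lambda)$. So $u-\beta v_{Q[u]}$ is an analytic map into the space of bounded functions. Its derivative in $u$ is the invertible operator $1-\beta\mathcal W\Pi$. By the analytic implicit function theorem it has a locally unique zero $u(p,\lambda,\beta)$, which is analytic. Differentiation gives $\Pi u'_\beta=(1-\beta\mathcal B)^{-1}g$, so that $\partial V/\partial\beta=\sigma^2>0$. Hence $a=V$ may replace $\beta$ as a parameter. Finally, $q'_a$ has zero integral over every cell, and so $\Phi'_a=\int q'_a\ln(q/e_\lambda)=\beta\int q'_av_Q=\beta$.
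\end{proof}

Such a neighbourhood, taken so small that (\ref{weak}) holds in it, is called a {\it chart}. Two partitions will be used. The {\it trivial} one has $M=1$ and is suitable when $\beta$ is small. The {\it fine} one consists of $(L,\infty)$ and the intervals $((j-1)/L,j/L]$, $j\le L^2$, with a large integer $L$.

On a product of bounded fine cells, $h$ is constant unless the product meets the set $|x-y|=1$ (for $h_\pm$) or one of the sets $z=|x\pm y|$ (for $h_0$). It is also constant if one cell is $(L,\infty)$ and the others lie in $(0,L/2]$. By Lemma \ref{extr} all extremal densities at a given level are bounded by one function $Ce^{-cy}$. So for them $\theta(p)\le C'/L+2Q(L/3,\infty)\to0$ uniformly as $L\to\infty$. We fix $L=L(a)$ so that (\ref{weak}) holds for all extremals. Then each extremal is the centre of a chart. In it $\Phi(p,\lambda,a)\ge K_a$, and equality means that $Q_\omega$ is an extremal. In that case the multipliers in (\ref{EL}) and (\ref{cond}) coincide, since $v_Q$ is not constant on $\Delta_M$.

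\begin{lem}\label{local}
Fix $a$ and $h$. Let an open set $O$ contain the points $(p,\lambda)$ of all extremals with kernel $h$. Then for some $c>0$ and all large $n$
$$\sup\nolimits_\lambda\P_\lambda\big(V(\hat Q_n)\ge a-c,\ (\hat p,\lambda)\notin O\big)\le e^{-n(K_a+c)}.$$
\end{lem}

\begin{proof}
For $h_\pm$, by (\ref{tight}), $\P_\lambda(V(\hat Q_n)\ge a/2)$ is at most $2^ne^{-\lambda an/2}$, and for $\lambda<1/2$ it is at most $n2^n(2\lambda)^{an/2-1}$. So we may restrict $\lambda$ to a compact interval. Let $\mathcal S_c$ be the set of laws $R$ such that, for some $\lambda$ in this interval, the image $Q$ of $R$ under $y\mapsto y/\lambda$ satisfies $V(Q)\ge a-c$ and $((Q(\Delta_j))_j,\lambda)\notin O$. Our probabilities do not exceed $\P(\hat Q_n\in\mathcal S_c)$. Every absolutely continuous law in the closure of $\mathcal S_c$ belongs to $\mathcal S_c$. For small $c$ the infimum of $K(\cdot,P_1)$ over $\mathcal S_c$ exceeds $K_a+c$, since otherwise compactness would produce an extremal outside $O$. It remains to apply Sanov's theorem.
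\end{proof}

\textbf{Conditional large deviations.} We begin with an exponential inequality. The {\it remainder} of a function $T$ of independent variables $Y_1,\dots,Y_m$ is $T-ET-\sum_i(E(T|Y_i)-ET)$.

\begin{lem}\label{expm}
Let $T$ be bounded, and let its mixed second differences in the variables $i\ne l$ be bounded by $c_{il}$, where $m\sum_lc_{il}^2\le\eta^2$ for each $i$. Then its remainder $W$ satisfies $Ee^{bW}\le2$ for $|b|\le1/(2\eta)$.
\end{lem}

\begin{proof}
Let $\xi_i$ be the martingale differences of $W$ in the natural filtration $(\mathcal F_i)$. Then $E(\xi_i|Y_i)=0$, and a change of $Y_l$, $l<i$, changes $\xi_i$ by at most $c_{il}$. The bounded differences inequality \cite{McD}, applied for fixed $Y_i$, gives $Ee^{u\xi_i}\le e^{u^2\eta^2/8m}$. Averaging over a normal $u$, we get $Ee^{4b^2m\xi_i^2}\le(1-2b^2\eta^2)^{-1/2}\le2$.

Put $\Gamma=\sum_i(\xi_i^2+E(\xi_i^2|\mathcal F_{i-1}))$. As in \cite{BT}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give $Ee^{2bW-2b^2\Gamma}\le1$. By the Cauchy--Schwarz and Jensen inequalities, $(Ee^{bW})^2\le Ee^{2b^2\Gamma}\le\max_iEe^{4b^2m\xi_i^2}$.
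\end{proof}

Let $\omega_n=(p_n,\lambda_n,a_n)\to\omega$ in a chart, where $np_n$ is an integer vector and $\beta=\beta(\omega)>0$. Denote by $\mathbf P$ and $\E$ the probability and expectation under which $Y_1,\dots,Y_n$ are independent and $np_{n,j}$ of them have the law $\nu_j=Q_{\omega_n}(\cdot\,|\Delta_j)$, $j\le M$.

\begin{lem}\label{main}
Let $B_n$ be events symmetric in $Y_1,\dots,Y_n$. Suppose that either

{\rm(i)} $B_n$ is determined by the observations falling into a set $J_n$, possibly empty, which is disjoint from $\Delta_M$ and satisfies $Q_{\omega_n}(J_n)=o(n^{-1/2})$, or

{\rm(ii)} $\mathbf P(B_n)=o(1/n)$.

\noindent Then for every real $x$
$$\P_{\lambda_n}\big(\hat p=p_n,\ n(U_n-a_n)>x,\ B_n\big)=n^{-M/2}e^{-n\Phi(\omega_n)}\big(A(\omega)e^{-\beta x}\,\mathbf P(B_n)+o(1)\big),$$
where $A$ is positive and continuous. For the trivial partition $A=(\beta\sigma\sqrt{2\pi\mathcal D})^{-1}$.
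\end{lem}

\begin{proof}
The index $n$ on $\beta$ and $g$ refers to $\omega_n$, and $Q=Q_\omega$. Put $T=nU_n$, $S=\sum_ig_n(Y_i)$ and $W=T-\E T-S$.

{\it Step 1: change of measure.} The laws of the $Y_i$ add up to $nQ_{\omega_n}$. Removing the terms with coinciding indices from the full $d$-fold sum, we find
$$\mu_n:=\E T-na_n\to\mu:=\frac12\int w_Q\,dQ^2-\frac12\sum_j\frac1{p_j}\int_{\Delta_j\times\Delta_j}w_Q\,dQ^2,$$
and $\E(T|Y_i)-\E T=g_n(Y_i)+O(1/n)$ uniformly. So $W$ differs from the remainder of $T$ by a uniformly bounded variable which tends to zero in $L_2$.

For $c_{il}$ we can take $4n\binom nd^{-1}$ times the number of $d$-sets of indices which contain $i,l$ and on whose cells $h$ is not constant. For large $n$ this gives $c_{il}\le25/n$ and $\sum_lc_{il}\le25\theta(p_n)$. By (\ref{weak}) and Lemma \ref{expm} with $\eta=25\sqrt{\theta(p_n)}$,
\begin{equation}\label{ui}
\E e^{4\beta_nW}\le C.
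\end{equation}

On the event $\hat p=p_n$ we have $\sum_i\ln(q_{\omega_n}/e_{\lambda_n})(Y_i)=n\Phi(\omega_n)+\beta_nS$. By Stirling's formula for the multinomial coefficient, the required probability equals
\begin{equation}\label{tilt}
\frac{(1+o(1))\,e^{\beta\mu-n\Phi(\omega_n)}}{(2\pi n)^{(M-1)/2}\sqrt{p_1\cdots p_M}}\ \E\left[e^{\beta_nW}e^{-\beta_n(T-na_n)};\ T-na_n>x,\ B_n\right].
\end{equation}
In case (ii) the expectation is $o(n^{-1/2})$ by (\ref{ui}) and the Cauchy--Schwarz inequality. In case (i) we may assume that $\mathbf P(B_n)\to\ell$, and we study
$$\varphi_n(\tau)=\E\left[e^{\beta_nW+i\tau(T-na_n)/\sqrt n};\ B_n\right].$$

{\it Step 2: the limit of $\varphi_n$.} By Hoeffding's decomposition, $W=n^{-1}\sum_{i<l}b_n(Y_i,Y_l)+o(1)$ in $L_2$, where $b_n$ is the kernel of $\mathcal B$ at $\omega_n$. (The component of third order has variance $O(1/n)$.) The kernels $b_n$ converge uniformly to the kernel at $\omega$, whose orthonormal eigenfunctions $\phi_r$ are bounded. Write $\xi_n(\phi)=n^{-1/2}\sum_i(\phi(Y_i)-\E\phi(Y_i))$. Then
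$$\limsup_n\E\Big(W-\frac12\sum_{r\le R}\gamma_r(\xi_n^2(\phi_r)-1)\Big)^2\le\frac12\sum_{r>R}\gamma_r^2,$$
and $(T-na_n)/\sqrt n-\xi_n(g)\to0$ in probability. By the central limit theorem, $\xi_n(g)$, $\xi_n(\phi_1),\dots,\xi_n(\phi_R)$ converge jointly to centred normal variables whose covariances are the scalar products in $L_2(Q)$.

These variables are asymptotically independent of $B_n$. Indeed, replace each $Y_i$ that falls into $J_n$ by an independent draw from its law conditioned on the complement of $J_n$. The new sample is independent of $B_n$. The expected number of replacements is $o(\sqrt n)$, so each $\xi_n$ changes by $o(1)$ in probability. By (\ref{ui}) we may pass to the limit under the expectation, and a Gaussian integration gives
\begin{equation}\label{lim}
\varphi_n(\tau)\to\ell\,\mathcal D^{-1/2}e^{-\sigma^2\tau^2/2}.
\end{equation}

{\it Step 3: a majorant.} We show that for each $\Theta$ there is $C$ such that, for large $n$,
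\begin{equation}\label{maj}
|\varphi_n(\tau)|\le C(1+|\tau|)^{-3/2},\qquad|\tau|\le\Theta\sqrt n.
\end{equation}
By (\ref{ui}) we may assume that $|\tau|$ exceeds a large constant. We use the conditioning device familiar from Berry--Esseen bounds for $U$-statistics \cite{CJ}. Select $m=\lceil n|\tau|^{-3/2}\rceil$ variables with law $\nu_M$. Let $\mathcal F$ be generated by the others, so that $B_n\in\mathcal F$. Write
$$W=\E(W|\mathcal F)+\sum_{i\text{ selected}}\varrho(Y_i)+W',$$
where $W'$ is the remainder given $\mathcal F$. The function $\varrho$ is $\mathcal F$-measurable and uniformly bounded.

Lemma \ref{expm} with $\eta=25m/n$ gives $\E e^{n|W'|/(50m)}\le4$. Since $m/n$ is small, $\|e^{-\zeta W'}-1\|_4\le Cm/n$ for complex $|\zeta|\le\beta_n+\Theta$. Hence, by (\ref{ui}), deleting $W'$ from both $W$ and $T$ changes $\varphi_n(\tau)$ by at most $Cm/n$, and $\|e^{\beta_n(W-W')}\|_2\le C$. After the deletion the integrand factorizes given $\mathcal F$, so
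$$|\varphi_n(\tau)|\le Cm/n+\E\left[e^{\beta_n(W-W')}|\chi(\tau/\sqrt n)|^m\right].$$
Here $\chi$ is the characteristic function of $g_n+\varrho$ under the law proportional to $e^{\beta_n\varrho}d\nu_M$.

For fixed $y\in\Delta_M$ the variable $\varrho(y)$ has mean $O(1/n)$ and differences at most $25/n$. By the bounded differences and Jensen inequalities, $\E(\int|\varrho|\,d\nu_M)^8=O(n^{-4})$. So $\int|\varrho|\,d\nu_M\le n^{-1/4}$ outside an event of probability $O(n^{-2})$. Outside this event the laws defining $\chi$ have uniformly bounded supports and converge, uniformly in the sample, to the non-lattice law of $g$ under $Q(\cdot\,|\Delta_M)$. Therefore $|\chi(u)|\le e^{-cu^2}$ for $|u|\le\Theta$ and large $n$. Near zero this follows from Taylor's formula, and elsewhere from the locally uniform convergence of characteristic functions. Thus $|\varphi_n(\tau)|\le C(m/n+e^{-c|\tau|^{1/2}}+1/n)$, which proves (\ref{maj}).

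{\it Step 4: inversion.} Consider the measures $\mathfrak m_n(\cdot)=\sqrt n\,\E[e^{\beta_nW};\,T-na_n\in\cdot\,,\,B_n]$. Let $\psi$ be continuous and integrable, with compactly supported Fourier transform. By (\ref{lim}) and (\ref{maj}),
$$\int\psi\,d\mathfrak m_n=\frac1{2\pi}\int\hat\psi(\tau/\sqrt n)\varphi_n(\tau)\,d\tau\to\frac{\ell}{\sigma\sqrt{2\pi\mathcal D}}\int\psi(y)\,dy.$$
As in the usual proof of the local limit theorem \cite[Ch.~10]{Bre}, it follows that $\mathfrak m_n$ converges vaguely to this multiple of Lebesgue measure. Taking for $\psi$ the translates of a Fej\'er kernel, we also see that $\mathfrak m_n[y,y+1]$ is bounded uniformly in $y$ and large $n$. So the convergence extends to the functions $e^{-\beta_ny}\1\{y>x\}$. Substituting into (\ref{tilt}), we obtain the lemma with
$$A=\frac{e^{\beta\mu}}{(2\pi)^{M/2}\beta\sigma\sqrt{\mathcal D\,p_1\cdots p_M}}.$$
This function is continuous, because $\mathcal D$ is continuous in the Hilbert--Schmidt norm. For $M=1$ we have $\mu=0$.
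\end{proof}

The conditional probabilities will be added up by means of the next lemma.

\begin{lem}\label{lap}
On an open set of points $(p,\lambda)\in\mathbb R^{r_1}\times\mathbb R^{r_2}$, $r_2\ge0$, let $\phi\ge0$ be analytic and let $A>0$ be continuous. Let $\chi\ge0$ be smooth, compactly supported and positive at some zero of $\phi$. Then
$$n^{-r_1}\sum_{p\in n^{-1}\mathbb Z^{r_1}}\int\chi Ae^{-n\phi}\,d\lambda\sim Cn^{-\alpha}(\ln n)^m$$
with $C>0$, a rational $\alpha\le(r_1+r_2)/2$ and an integer $m\ge0$.
\end{lem}

\begin{proof}
First let $A$ be smooth. Since $\phi\ge0$, we have $|\nabla\phi|^2\le C\phi$ on the support of $\chi$. So the derivatives of order $l$ of $\chi Ae^{-n\phi}$ are $O(n^{l/2})$. By Poisson's summation formula the left-hand side differs from $\iint\chi Ae^{-n\phi}\,dp\,d\lambda$ by $O(n^{-l/2})$ for every $l$.

A Laplace integral with a non-negative analytic phase and a smooth compactly supported amplitude has a complete asymptotic expansion in the functions $n^{-\alpha}(\ln n)^m$. Here $\alpha$ runs over finitely many arithmetic progressions of rational numbers, and $m$ is less than the dimension \cite[Ch.~7]{AGV}. Our integral is at least $cn^{-(r_1+r_2)/2}$, because $\phi$ grows at most quadratically near its zero. So the expansion has a leading term of the stated form.

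A continuous $A$ lies on the support of $\chi$ between $(1-\epsilon)\tilde A$ and $(1+\epsilon)\tilde A$ with $\tilde A$ smooth and positive. The exponents do not depend on $\tilde A$, since any two such functions are comparable. It remains to let $\epsilon\to0$.
\end{proof}

\section{Statistic $I_n^{PR}$}

In this section $h=h_0$ and $\lambda=1$. Let $R_n$ be the proportion of pairs $i<j$ with $\max(Y_i,Y_j)>2\min(Y_i,Y_j)$, and let $r(Q)=2Q^2\{x>2y\}$. We have $\int F_n\,dF_n=(n-1)/(2n)$ almost surely. Separating the terms with coinciding indices in $\int H_n\,dF_n$, we get $nI_n^{PR}=(n-2)U_n+R_n-\frac12$. Thus
\begin{equation}\label{IU}
\{I_n^{PR}>a\}=\{(n-2)(U_n-a)>2a+\tfrac12-R_n\}.
\end{equation}
The term $R_n$ is invisible in (\ref{rough}), but it enters the prefactor.

\begin{theorem}\label{thI}
{\rm(a)} For every $a\in(0,1/6)$ there are $C>0$, a rational $\kappa\ge0$ and an integer $m\ge0$ such that under $H_0$
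$$\P(I_n^{PR}>a)\sim Cn^{\kappa-1/2}(\ln n)^me^{-nf(a)}.$$

{\rm(b)} There is $a_0>0$ such that on $(0,a_0)$ the extremal $Q$ is unique and $f$ is analytic. If $a_n\to a\in(0,a_0)$, then
$$\P(I_n^{PR}>a_n)\sim\frac{C_I(a)}{\sqrt n}\,e^{-nf(a_n)},\qquad C_I(a)=\frac{e^{\beta(r(Q)-2a-1/2)}}{\beta}\sqrt{\frac{f''(a)}{2\pi\mathcal D}},$$
where $\beta=f'(a)$ and $\mathcal D$ is given by (\ref{det}) for the trivial partition. Moreover, $aC_I(a)\to\sqrt{5/(216\pi)}$ as $a\to0$.
\end{theorem}

\begin{proof}
In the setting of Lemma \ref{main}, $\mathbf P(|R_n-r(Q_\omega)|>\epsilon)$ is exponentially small by the bounded differences inequality. The event (\ref{IU}) implies $n(U_n-a)>-1$ for $n\ge4$. So case (ii) of the lemma allows us to discard the exceptional event. Applying case (i) with the sure event and letting $\epsilon\to0$, we get
\begin{equation}\label{locI}
\P(I_n^{PR}>a_n,\ \hat p=p_n)\sim A(\omega)e^{\beta(r(Q_\omega)-2a-1/2)}\,n^{-M/2}e^{-n\Phi(\omega_n)}.
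\end{equation}
As the sequence $\omega_n$ is arbitrary, this is uniform on compact parts of a chart on which $\beta>0$.

(a) Take the fine partition. The points $p$ of the extremals form a compact set. Choose finitely many charts centred at extremals, with $\beta>0$, and smooth functions $\chi_l(p)\ge0$ compactly supported in them and positive at their centres. We can do this so that $\sum\chi_l\le1$ everywhere and $\sum\chi_l=1$ near the compact set. By Lemma \ref{local},
$$\P(I_n^{PR}>a)=\sum_l\sum_p\chi_l(p)\,\P(I_n^{PR}>a,\ \hat p=p)+O(e^{-n(f(a)+c)}).$$
Apply (\ref{locI}) and Lemma \ref{lap} with $\phi=\Phi-f(a)$, $r_1=M-1$, $r_2=0$. The $l$-th term is equivalent to $C_ln^{M/2-1-\alpha_l}(\ln n)^{m_l}e^{-nf(a)}$, where $C_l>0$ and $\alpha_l\le(M-1)/2$. Keeping the terms of the largest order, we get (a).

(b) Take the trivial partition and the chart centred at $Q^*=P_1$, $\beta^*=0$. In it $f(a)\le\Phi(a)=O(a^2)$. By Pinsker's inequality the extremals tend to $P_1$ as $a\to0$, and then $\beta\to0$ by (\ref{root}). By the uniqueness in Lemma \ref{chart}, for small $a$ the only extremal is $Q_\omega$, and $f=\Phi$. Now (\ref{locI}) with $M=1$ is the required formula. At $a=0$ we have $\mathcal D=1$ and $v_{P_1}(y)=\frac12-2ye^{-y}$, so $\sigma^2=5/108$. This gives the limit of $aC_I(a)$.
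\end{proof}

\section{Statistic $D_n^{PR}$}

Now $h=h_\pm$. We have $D_n^{PR}=\sup_{s>0}|Z_n(s)|$, where
$$Z_n(s)=F_n(e^{-s})-H_n(e^{-s})=\binom n2^{-1}\sum_{i<j}\1\{|Y_i-Y_j|\le s\}-\frac1n\sum_i\1\{Y_i\le s\}.$$
It is convenient to take $n+1$ observations. The process $Z_{n+1}$ vanishes at $0$ and at $\infty$, and it is non-decreasing between the observations. So $D_{n+1}^{PR}$ is the largest of the numbers $+Z_{n+1}(Y_i-)$ and $-Z_{n+1}(Y_i)$, $i\le n+1$. We break ties in favour of the smaller $Y_i$, and then of the plus sign.

Put $Y_{n+1}=1$ and $\zeta_n^+=Z_{n+1}(1-)$, $\zeta_n^-=-Z_{n+1}(1)$. Let $G_n^\pm$ be the event that $\zeta_n^\pm$ is the number selected. All these are symmetric functions of $Y_1,\dots,Y_n$, and almost surely
\begin{equation}\label{DU}
(n+1)\zeta_n^\pm=(n-1)U_n+v_{\hat Q_n}(1\pm),
\end{equation}
where $U_n$ and $v$ correspond to $h_\pm$. In a standard exponential sample, condition on the last observation being equal to $\lambda$, and divide the sample by $\lambda$. The first $n$ observations then have the law $P_\lambda$. By exchangeability and scale invariance we obtain the exact formula
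\begin{equation}\label{palm}
\P(D_{n+1}^{PR}>a)=(n+1)\sum_\pm\int_0^\infty e^{-\lambda}\,\P_\lambda(\zeta_n^\pm>a,\ G_n^\pm)\,d\lambda.
\end{equation}

To deal with $G_n^\pm$ we need the shape of the limit of $Z_n$ under an extremal law. Put
$$z_Q(s)=Q^2\{|x-y|\le s\}-Q(0,s],\qquad\rho_Q(s)=2\int q(y)q(y+s)\,dy.$$

\begin{lem}\label{shape}
For an extremal $(h_\pm,\lambda,Q)$ we have $|z_Q(s)|<a$ for $s\ne1$, and
$$q(1+)=e^{\pm\beta}q(1-),\qquad\rho_Q(1)=|q(1+)-q(1-)|/\beta.$$
In particular, $\rho_Q(1)$ lies strictly between $q(1-)$ and $q(1+)$.
\end{lem}

\begin{proof}
By (\ref{v}) and (\ref{EL}), an extremal density has the stated jump at $1$ and no other discontinuity on $(0,\infty)$. If $|z_Q(s)|\ge a$, then the image of $Q$ under $y\mapsto y/s$ is an extremal with parameter $\lambda s$. Its density jumps at $1/s$, so $s=1$.

Minimality in $\lambda$ gives $\lambda\int yq(y)\,dy=1$. Away from the jump $q$ is absolutely continuous, and $q'(y)=q(y)\big(-\lambda\pm2\beta(q(y+1)-q(y-1))\big)$, where $q=0$ on the negative half-line. Integrating $(yq(y))'$ over $(0,1)$ and $(1,\infty)$, we get $q(1-)-q(1+)=\mp\beta\rho_Q(1)$.
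\end{proof}

\begin{lem}\label{argmax}
In the setting of Lemma \ref{main} with the fine partition, let $Q_\omega$ be an extremal. Put $\Lambda(\beta)=1-(1+\beta)e^{-\beta}$. Then
$$\P_{\lambda_n}(\zeta_n^\pm>a_n,\ G_n^\pm,\ \hat p=p_n)\sim\Lambda(\beta)\,e^{\beta(v_{Q_\omega}(1\pm)-2a)}A(\omega)\,n^{-M/2}e^{-n\Phi(\omega_n)}.$$
\end{lem}

\begin{proof}
Consider the plus sign. Write $Q=Q_\omega$, $q_\pm=q(1\pm)$ and $\rho=\rho_Q(1)$, so that $q_-<\rho<q_+$. Call an event {\it typical} if it fails with $\mathbf P$-probability $O(n^{-r})$ for every $r$. By Hoeffding's inequality, for each $\epsilon>0$ the d.f.'s of $\hat Q_n$ and $Q$ typically differ by less than $\epsilon$ everywhere. The same then holds for $v_{\hat Q_n}$ and $v_Q$, and for $Z_{n+1}$ and $z_Q$. By Lemma \ref{shape}, for each $\delta>0$ the maximum of $|Z_{n+1}|$ is typically attained only in $(1-\delta,1+\delta)$, and only with the plus sign.

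Let $N_-(u)$ and $N_+(u)$ count the observations in $[1-u/n,1)$ and in $(1,1+u/n)$. Let $\Gamma_-(u)$ and $\Gamma_+(u)$ be $2/n$ times the number of distances $|Y_i-Y_j|$, $i<j\le n+1$, in $[1-u/n,1)$ and in $[1,1+u/n)$. For $u>0$,
\begin{equation}\label{incr}
\begin{aligned}
(n+1)\big(Z_{n+1}((1-u/n)-)-\zeta_n^+\big)&=N_-(u)-\Gamma_-(u),\\
(n+1)\big(Z_{n+1}((1+u/n)-)-\zeta_n^+\big)&=\Gamma_+(u)-N_+(u)-1.
\end{aligned}
\end{equation}

We show that for each $\epsilon>0$ and all small enough $\delta$, typically
\begin{equation}\label{drift}
|\Gamma_\pm(u)-\rho u|\le\epsilon(u+1),\qquad0\le u\le\delta n.
\end{equation}
The laws $\nu_j$ have uniformly bounded densities. So typically no interval of length $1/n$ contains more than $n^{1/8}$ observations; it suffices to check the intervals starting at an observation. Fix an interval $J$ of length at most $1/n$ and put $\eta_l=\#\{i<l:|Y_i-Y_l|\in J\}$. Until the last property is violated, $\eta_l\le2n^{1/8}$, and this includes $l=n+1$. By Azuma's inequality for the stopped martingale, typically $\sum_{l\le n}\eta_l$ is within $n^{3/4}$ of $\sum_{l\le n}\E(\eta_l|Y_1,\dots,Y_{l-1})$. The latter is a sum of uniformly bounded functions of the single variables $Y_i$. So typically it is within $n^{3/4}$ of its mean, which equals $\frac{n^2}2\int_J\rho_{Q_{\omega_n}}(s)\,ds+O(1)$. The functions $\rho_{Q_{\omega_n}}$ converge uniformly to the continuous function $\rho_Q$. Apply this to $O(n)$ adjacent intervals of length $\epsilon'/n$, with $\epsilon'$ small. The monotonicity of $\Gamma_\pm$ then gives (\ref{drift}).

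Let $c$ be so close to $1$ that $q_-<c\rho$ and $\rho<cq_+$. Denote by $B_n(c)$ the event that
\begin{equation}\label{ballot}
N_-(u)\le c\rho u\quad\text{and}\quad\rho u\le c(N_+(u)+1)
\end{equation}
for all $u\le n^{1/4}$. It satisfies condition (i) of Lemma \ref{main} with $J_n=[1-n^{-3/4},1+n^{-3/4}]$. Apply Chernoff's bound at integer $u$ and use monotonicity. For small $\delta$ this shows that (\ref{ballot}) fails somewhere on $[u_0,\delta n]$ with probability at most $Ce^{-c'u_0}$, uniformly in large $n$. In particular, typically (\ref{ballot}) holds on $[n^{1/4},\delta n]$.

Now take $\epsilon$ in (\ref{drift}) small compared with $|1-c|$. If $c<1$, then (\ref{ballot}) makes the second expression in (\ref{incr}) negative, and also the first whenever $N_-(u)\ge1$. Conversely, if both expressions are non-positive, then (\ref{ballot}) holds with $c>1$. Thus on a typical event
\begin{equation}\label{sand}
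B_n(c_1)\subset G_n^+\subset B_n(c_2),\qquad c_1<1<c_2.
\end{equation}

On bounded intervals $N_-$ and $N_+$ converge to independent Poisson processes with intensities $q_-$ and $q_+$. We use two classical facts about a Poisson process $N$ with intensity $q$, see \cite{Tak}. If $q<r$, then $N(u)\le ru$ for all $u$ with probability $1-q/r$. If $q>r$, then $\sup_u(ru-N(u))$ is exponential, and its parameter is the positive root of $r\gamma=q(1-e^{-\gamma})$. Together with the bound for $u\ge u_0$ they give
$$\mathbf P(B_n(c))\to\Big(1-\frac{q_-}{c\rho}\Big)(1-e^{-\gamma_c}),\qquad\rho\gamma_c=cq_+(1-e^{-\gamma_c}).$$
By Lemma \ref{shape}, $\gamma_1=\beta$ and $q_-/\rho=\beta/(e^\beta-1)$. So this limit tends to $\Lambda(\beta)$ as $c\to1$.

Finally, by (\ref{DU}) the inequality $\zeta_n^+>a_n$ means that $n(U_n-a_n)$ exceeds a uniformly bounded variable which is typically within $\epsilon$ of $2a-v_Q(1+)$. Discard the atypical events by case (ii) of Lemma \ref{main}, apply case (i) to both sides of (\ref{sand}), and let $\epsilon\to0$ and $c_1,c_2\to1$.

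For the minus sign we use the right-continuous process $-Z_{n+1}$. The right-hand sides of (\ref{incr}) become $\Gamma_--N_--1$ and $N_+-\Gamma_+$, up to the choice of endpoints, and now $q_-=e^\beta q_+$. This is the same problem with left and right interchanged.
\end{proof}

\begin{theorem}\label{thD}
{\rm(a)} For every $a\in(0,1)$ there are $C>0$, a rational $\kappa\ge0$ and an integer $m\ge0$ such that under $H_0$
$$\P(D_n^{PR}>a)\sim Cn^{\kappa}(\ln n)^me^{-nk(a)}.$$

{\rm(b)} There is $a_0>0$ such that on $(0,a_0)$ the extremal is unique, its kernel is $h_+$, and $k$ is analytic. If $a_n\to a\in(0,a_0)$, then
$$\P(D_n^{PR}>a_n)\sim C_D(a)e^{-nk(a_n)},\qquad C_D(a)=\frac{1-(1+\beta)e^{-\beta}}\beta\cdot\frac{q(1+)}\lambda\sqrt{\frac{\Phi''_{aa}}{\mathcal D\,\Phi''_{\lambda\lambda}}}.$$
Here $\beta=k'(a)$, and all quantities are taken at the extremal for the trivial partition. As $a\to0$,
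$$k(a)=\frac{7\sqrt7-10}3\,a^2-c_3a^3+O(a^4),\quad c_3\approx6.66,\qquad C_D(a)\to\sqrt{\frac72-\frac5{\sqrt7}}\approx1.269.$$
\end{theorem}

\begin{proof}
(a) For each sign choose functions $\chi_l(p,\lambda)$ as in the proof of Theorem \ref{thI}, and insert them into (\ref{palm}). The rest is negligible by Lemma \ref{local}; this includes the whole term of a sign which has no extremals. On the support of $\chi_l$ the quantity
$$n^{M/2}e^{n\Phi(p,\lambda,a)}\,\P_\lambda(\zeta_n^\pm>a,\ G_n^\pm,\ \hat p=p)$$
is bounded, by (\ref{DU}) and Lemma \ref{main}. So the region where $\Phi-k(a)>n^{-1/2}$ contributes $O(n^{-r}e^{-nk(a)})$ for every $r$. In the remaining region all limit points are extremals. There, by Lemma \ref{argmax}, the quantity differs uniformly by $o(1)$ from the positive continuous function $\Lambda(\beta)e^{\beta(v_{Q_\omega}(1\pm)-2a)}A(\omega)$. Apply Lemma \ref{lap} with $r_1=M-1$, $r_2=1$. The $l$-th term is equivalent to $C_ln^{M/2-\alpha_l}(\ln n)^{m_l}e^{-nk(a)}$, where $C_l>0$ and $\alpha_l\le M/2$. Passing from $n+1$ to $n$ changes only the constant.

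(b) Let $h=h_+$, $t=e^{-\lambda}$ and $v=v_{P_\lambda}$. In terms of the uniform variable $x=e^{-\lambda y}$,
$$v=\1\{x<t\}(2x/t-1)+t(1-2x).$$
As in \cite{NV}, its variance $\sigma_\lambda^2=t(1+t-2t^2)/3$ has a unique maximum at $t_0=e^{-\lambda_0}=(1+\sqrt7)/6$. The maximum is $\sigma_*^2=(10+7\sqrt7)/162$, and the second derivative in $t$ there is $-2\sqrt7/3$.

Take the trivial partition and the chart centred at $P_{\lambda_0}$, $\beta^*=0$. Negative $a$ and $\beta$ in it correspond to the kernel $h_-$. With $\Pi$ and $\mathcal W$ taken at $P_\lambda$, equation (\ref{cond}) gives
$$q/e_\lambda=1+\beta v+\beta^2\Pi(\mathcal Wv+v^2/2)+O(\beta^3).$$
Hence $a=\sigma_\lambda^2\beta+\Upsilon\beta^2/2+O(\beta^3)$, where $\Upsilon=\int v^3dP_\lambda+3\langle v,\mathcal Wv\rangle$. Since $\Phi'_a=\beta$,
\begin{equation}\label{exp}
\Phi(\lambda,a)=\frac{a^2}{2\sigma_\lambda^2}-\frac{\Upsilon a^3}{6\sigma_\lambda^6}+O(a^4).
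\end{equation}
Elementary integration in the variable $x$ gives
$$\int_0^1v^3dx=t^2(1-t)(1-2t^2),\quad\langle v,\mathcal Wv\rangle=-4\int_0^1v(x)\int_0^{tx}v(x')\,dx'dx=\tfrac23t^3(1-t)^2(2+t).$$
Both expressions are positive at $t_0$. The function $\Phi/a^2$ is analytic, and at $a=0$ it has a non-degenerate minimum at $\lambda_0$. So for small $a\ne0$ the function $\Phi(\cdot,a)$ has a unique minimum point $\lambda(a)$ near $\lambda_0$. This point is analytic in $a$, and $\Phi''_{\lambda\lambda}>0$ at it. The minimal value is given by (\ref{exp}) with $\lambda=\lambda_0$.

Next we check that for small $a$ all extremals lie in this chart. We already know that $k(a)\le a^2/(2\sigma_*^2)+O(a^3)$. For an extremal $(h_\pm,\lambda,Q)$, Pinsker's inequality gives $|a\mp\int v\,dQ|\le\|Q-P_\lambda\|^2\le2k(a)$. Also, uniformly in $\lambda$,
$$b\int v\,dQ\le K(Q,P_\lambda)+\ln\int e^{bv}dP_\lambda=k(a)+b^2\sigma_\lambda^2/2+O(|b|^3).$$
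Taking $b=\pm a/\sigma_*^2$, we get $\sigma_\lambda^2\ge\sigma_*^2-O(a)$. Thus $\lambda\to\lambda_0$ and $Q\to P_{\lambda_0}$ as $a\to0$, and $\beta\to0$ by (\ref{root}). By the uniqueness in Lemma \ref{chart}, $k(a)$ is the smaller of $\Phi(\lambda(a),a)$ and $\Phi(\lambda(-a),-a)$. As $\Upsilon>0$, the first is strictly smaller. This proves the assertions on the extremal and on $k$, with $c_3=\Upsilon/(6\sigma_*^6)$ evaluated at $t_0$.

Fix such a level $a$, and let $Q,\beta,\lambda$ refer to its extremal. Use the fine partition for a moment. By Lemmas \ref{main} and \ref{argmax}, the ratio of $\P_{\lambda'}(\zeta_n^+>a_n,G_n^+,\hat p=p)$ to $\P_{\lambda'}(U_n>a_n,\hat p=p)$ is arbitrarily close to $\Lambda(\beta)e^{\beta(v_Q(1+)-2a)}$ when $n$ is large and $(p,\lambda')$ lies in a small neighbourhood of the extremal point. Outside this neighbourhood both probabilities contribute $O(e^{-n(k(a)+c)})$ by Lemma \ref{local}, and so does the minus sign. On the other hand, Lemma \ref{main} for the trivial partition, Lemma \ref{local} and Laplace's method give
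$$\int_0^\infty e^{-\lambda'}\P_{\lambda'}(U_n>a_n)\,d\lambda'\sim\frac{e^{-\lambda}e^{-nk(a_n)}}{n\beta\sigma\sqrt{\mathcal D\,\Phi''_{\lambda\lambda}}}.$$
Therefore, by (\ref{palm}),
$$\P(D_{n+1}^{PR}>a_n)\sim\frac{\Lambda(\beta)\,e^{k(a)+\beta(v_Q(1+)-2a)-\lambda}}{\beta\sigma\sqrt{\mathcal D\,\Phi''_{\lambda\lambda}}}\ e^{-(n+1)k(a_n)}.$$
By (\ref{EL}), $\ln(q/e_\lambda)=k(a)+\beta(v_Q-2a)$, so the exponential in the numerator equals $q(1+)/\lambda$. Since $\sigma^{-2}=\Phi''_{aa}$, the constant is $C_D(a)$.

As $a\to0$ we have $\Lambda(\beta)/\beta\sim a/(2\sigma_*^2)$, $q(1+)/\lambda\to t_0$, $\mathcal D\to1$ and $\Phi''_{\lambda\lambda}\sim\sqrt7\,t_0^2a^2/(3\sigma_*^4)$. Hence $C_D^2(a)\to3/(4\sqrt7\sigma_*^2)=7/2-5/\sqrt7$.
\end{proof}

Thus at a small fixed level the two tails of the two-sided statistic are not of the same order. Its large values are produced by an excess of $F_n$ over $H_n$.

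\section{Asymptotics of $P$-values}

Let $L_n^I$ and $L_n^D$ be the $P$-values of the two tests. Under an alternative with a continuous d.f.\ on $(0,1)$ the statistics converge almost surely to constants $b_I$ and $b_D$. The rough relations (\ref{rough}) lead to the limits of $n^{-1}\ln L_n^I$ and $n^{-1}\ln L_n^D$, that is, to the Bahadur slopes. We can now describe the $P$-values themselves.

\begin{theorem}
If $0<b_I<a_0$ or $0<b_D<a_0$, then almost surely, respectively,
$$L_n^I\sim C_I(b_I)\,n^{-1/2}e^{-nf(I_n^{PR})},\qquad L_n^D\sim C_D(b_D)\,e^{-nk(D_n^{PR})}.$$
\end{theorem}

\begin{proof}
Apply part (b) of Theorems \ref{thI} and \ref{thD}, taking for $a_n$ the observed value of the statistic. Replacing $a_n$ by $a_n-n^{-2}$ does not change the asymptotics. So it does not matter whether the inequality defining the $P$-value is strict.
\end{proof}

Two questions are left open. The first is whether $\kappa=m=0$ at all levels. By Laplace's method this holds whenever the Hessian of $\Phi$ in the variables of summation and integration is non-singular at every extremal, but we have proved $\kappa=m=0$ only for $a<a_0$. The second is the passage to the zone $a_n\to0$, where both tails of $D_n^{PR}$ should eventually contribute.

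\end{document}
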